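\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amsfonts,amssymb,booktabs,fullpage}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}
\newtheorem{assump}{Assumption}[section]

\newcommand{\RR}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}{{\sf N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}

\title{Minimax and adaptive Gibbs posteriors for the covariate-adjusted Youden cutoff when prevalence is unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-free methods for the covariate-adjusted Youden cutoff weight each diagnostic category by its overall frequency. They target the wrong curve when prevalence depends on the covariates. We determine how well the cutoff can be learned in that situation. For any number of covariates and ordered categories, and with no smoothness assumed of the covariate density, we find the minimax exponent as a function of the margin exponent and the smoothness of the cutoff, the prevalence and the test distributions. There are three regimes, and we identify exactly when unknown prevalence slows the rate. A Gibbs posterior built from matched patients attains the minimax exponent without modeling any distribution. A data-driven choice of its matching caliper and learning rate attains the same rate, with no logarithmic loss, when the smoothness and margin exponents are unknown.
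\end{abstract}

\section{Introduction}

The test result that best separates diseased from healthy patients is often different for different kinds of patient. The covariate-adjusted Youden cutoff describes this dependence. At each covariate value it maximizes the sum of sensitivity and specificity among patients with that value. By definition it is unaffected by how common the disease is.

Consider the diagnosis of diabetes from blood glucose, studied by \citet{xu}, \citet{carvalho} and \citet{syring}. One wants to know whether the cutoff should change with age. Age also changes the prevalence of diabetes, and a method that confuses the two effects can report a trend in a cutoff that is constant.

Methods that model the distribution of the test result in each category \citep{faraggi,carvalho} avoid this confusion, but they must estimate distributions that may be far more complicated than the cutoff. \citet{xu} instead estimate the cutoff directly by weighted classification. They assume constant prevalence and suggest estimated propensity scores when this fails. \citet{syring} turns the same weighted loss into a Gibbs posterior, so that prior information about the cutoff can be used. For covariates, that paper treats consistency with two categories and leaves several ordered categories as an open problem. This leaves a basic question about the direct approach. How much must be assumed about the rest of the distribution in order to learn the cutoff, and how fast can it then be learned?

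With constant prevalence the question is one of estimating a classification boundary, and rates go back to \citet{mammen}; see \citet{feng} for sparse linear thresholds. The effect of rough nuisance functions is understood for other targets. \citet{robins08,robins09} study smooth functionals. \citet{gao}, \citet{kennedy}, \citet{hou} and \citet{liu} study conditional treatment effects, whose rate changes form when the nuisance functions become too rough. \citet{aronow} find the minimax exponent for a constant regression variance under a rough covariate density. Those targets are built from means and covariances. The cutoff is the minimizer of a discontinuous loss, and only patients whose results lie close to it are informative about its position. This changes both the rate and the way the nuisance functions interact. We know of no earlier minimax theory for the cutoff with unknown, varying prevalence.

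We prove three results. A Gibbs posterior based on matched pairs concentrates at an explicit rate, for any number of ordered categories. No procedure has a better exponent. Finally, the same rate is attainable without knowing the four exponents on which it depends. Two consequences are worth noting. In the regular case with at most three covariates, a Lipschitz prevalence costs nothing in rate, even if the test distributions are discontinuous in the covariates. On the other hand, if neither the prevalence nor the test distributions have any smoothness in the covariates, no estimator is uniformly consistent, however smooth the cutoff is.

Several tools are borrowed. Close pairs are used by \citet{robins08} and \citet{gao}, and localized mixture lower bounds by \citet{kennedy}. For differentiable prevalence we follow \citet{aronow} in correcting a pair difference by interpolation. We also follow their strategy of matching density-weighted moments through separated expansions of cardinal polynomials on overlapping patches. Here two nuisance functions must be perturbed at different spatial scales, and one of them only in a thin strip around the cutoff. We give a self-contained construction for this.

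Section~2 defines the cutoff and shows the effect of varying prevalence. Section~3 constructs the posterior and its tuning rule. Section~4 states the theorems, Section~5 gives examples, and Section~6 discusses what remains open. The proofs are in Appendices A--C.

\section{Youden's index and cutoff}
\subsection{Multi-class setting with covariates}

We observe $n$ independent copies of $(X,Y,Z)\sim P$. Here $X\in\RR$ is the test result, $Y\in\{1,\dots,k\}$ is the diagnostic category, and $Z\in[0,1]^d$ has density $g$. Put
\[
p_j(z)=P(Y=j\mid Z=z),\qquad F_j(t\mid z)=P(X\le t\mid Y=j,Z=z),\qquad R_j=F_{j+1}-F_j .
\]
We suppose the cutoffs lie in a known interval, scaled to be $[-1,1]$. The covariate-adjusted cutoff has components
\[
\theta_j^\star(z)=\arg\min_{t\in[-1,1]}R_j(t\mid z),\qquad j=1,\dots,k-1,
\]
and Youden's index at $z$ is $-\sum_jR_j(\theta_j^\star(z)\mid z)$. Let $\Theta$ be the set of measurable $\theta:[0,1]^d\to[-1,1]^{k-1}$ with $\theta_1\le\dots\le\theta_{k-1}$. We use the norms $\|\theta\|_q=\{(k-1)^{-1}\sum_j\int|\theta_j(z)|^q\,dz\}^{1/q}$, which are nondecreasing in $q$.

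\subsection{Covariate-dependent prevalence}

For $k=2$, the objective function of \citet{syring} has expectation
\begin{equation}\label{eq:naive}
\int\Bigl\{\frac{p_2(z)}{P(Y=2)}F_2(\theta(z)\mid z)-\frac{p_1(z)}{P(Y=1)}F_1(\theta(z)\mid z)\Bigr\}g(z)\,dz .
\end{equation}
This is minimized by $\theta^\star$ when $Y$ and $Z$ are independent, as they are in the simulations of that paper, but not in general. Let $Z$ be uniform on $[0,1]$ and $p_2(z)=(1+2z)/4$. Let $X$ be $\nm(-1,1)$ in category 1 and $\nm(1,1)$ in category 2, whatever the value of $Z$. Then $\theta^\star\equiv0$, whereas \eqref{eq:naive} is minimized by
\[
\theta(z)=\tfrac12\log\frac{3-2z}{1+2z}.
\]
This spurious trend spans more than one standard deviation of the test result within a category.

\section{Robust posterior inference on the cutoff}
\subsection{Objective function}

We remove the effect of prevalence by comparing patients with nearly equal covariates. Divide $[0,1]^d$ into \emph{blocks} of side $\ell=1/\lfloor n^{1/d}\rfloor$. For a \emph{caliper} $u\in\{1/2,1/4,\dots\}$, divide each block into \emph{cells} of side $h=u\ell$. Fix an integer $B\ge1$, the largest order of smoothness of the prevalence that we wish to exploit.

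Fix $j$. Let $I_j$ be the set of patients in category $j$ or $j+1$, and put $T_i=1(Y_i=j+1)$. An ordered pair $(i,i')$ of distinct members of $I_j$ is \emph{matched} if they lie in one cell and there are weights $c_l$ on the other members of $I_j$ in their block such that
\begin{equation}\label{eq:weights}
\sum_l|c_l|\le C_0u,\qquad \sum_lc_lf(Z_l)=f(Z_i)-f(Z_{i'})\ \text{ for all polynomials $f$ of degree $<B$}.
\end{equation}
We use the solution of least Euclidean norm. The constant $C_0$ depends only on $d$ and $B$ and is specified in Appendix~A. The loss of a matched pair is
\begin{equation}\label{eq:loss}
\Bigl(T_i-T_{i'}-\sum_lc_lT_l\Bigr)\bigl\{1(X_i\le t)-1(X_{i'}\le t')\bigr\},\qquad t=\theta_j(Z_i).
\end{equation}
In the \emph{separate} version $t'=\theta_j(Z_{i'})$, and in the \emph{shared} version $t'=t$. The shared version is meant for cells narrower than the precision sought. To form the objective function $S_n(\theta)$, average \eqref{eq:loss} over the matched pairs in each block, and sum over blocks and over $j$. An empty average is zero.

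For $B=1$ the weights vanish and only pairs from different categories contribute. The loss is then the empirical Youden loss of one case and one control. The weights correct for the difference in prevalence that remains within a pair.

\subsection{Gibbs posterior distribution for the cutoff}

Given a prior $\Pi$ on $\Theta$ and a learning rate $\omega>0$, define
\begin{equation}\label{eq:gibbs}
\Pi_n(d\theta)\propto\exp\{-\omega S_n(\theta)\}\,\Pi(d\theta).
\end{equation}
The prior is placed on the cutoff alone. A prior on $k-1$ unconstrained curves gives a prior on $\Theta$ if we truncate the curves to $[-1,1]$ and sort them at each $z$, as \citet{chern} do for quantile curves. Neither operation increases the distance to $\theta^\star\in\Theta$, so ordering the curves costs no prior mass near the truth.

\subsection{Choosing the caliper and the learning rate}\label{S:tuning}

Ordinary validation is unsafe, because a validation loss with too wide a caliper is itself biased. We compare two curves at the \emph{smallest caliper that can tell them apart}.

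Split the sample in two, and in this construction write $n$ for the size of each half. Let $\cU=\{2^{-i}:1/n\le2^{-i}\le1/2\}$.
\begin{enumerate}
\item On the first half, form \eqref{eq:gibbs} for every $u,\omega\in\cU$ and both versions of the loss. Draw one curve from each of these posteriors.
\item For two draws $\theta,\theta'$ let $D=\|\theta-\theta'\|_1$. For each $u\in\cU$ compute $G_u=S_n(\theta')-S_n(\theta)$ on the second half, using the shared version if and only if $h\le D/\log n$. Call $u$ \emph{decisive} if
\[
|G_u|>t_u:=(nu^dD)^{1/2}\log n+(\log n)^2 .
\]
Say that $\theta$ \emph{beats} $\theta'$ if some $u$ is decisive and $G_u>0$ at the smallest such $u$.
\item Give each draw a score equal to its largest $\|\cdot\|_1$-distance from a draw that beats it, or zero if none does. Let $\hat\theta$ be a draw of least score.
\item Among the posteriors of step 1, let $\hat\Pi_n$ be one that needs the smallest closed $\|\cdot\|_1$-ball about $\hat\theta$ to hold mass at least $1-1/n$.
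\end{enumerate}
Step 2 is related to the method of \citet{lepski}, and step 3 is the selection rule of \citet{birge}.

\section{Theoretical support}
\subsection{Concentration rate}

For $a>0$, let $\cH(a,L)$ contain the functions on $[0,1]^d$ whose derivatives up to order $\lceil a\rceil-1$ are bounded by $L$, those of the highest order being H\"older with exponent $a-\lceil a\rceil+1$ and constant $L$. Let $\cH(0,L)$ contain all measurable functions bounded by $L$. Fix
\[
\alpha>0,\qquad \beta\ge0,\qquad s\in[0,1],\qquad \gamma>1,\qquad L\ge1,
\]
and let $\cP$ be the set of distributions satisfying the following.

\begin{assump}\label{as:model}
For all $j$, all $z,z'\in[0,1]^d$ and all $t,t'\in[-1,1]$:
\begin{enumerate}
\item[i.] $1/L\le g\le L$;
\item[ii.] $p_j\ge1/L$ and $p_j\in\cH(\beta,L)$;
\item[iii.] $|F_j(t\mid z)-F_j(t'\mid z)|\le L|t-t'|$ and $|F_j(t\mid z)-F_j(t\mid z')|\le L|z-z'|^s$;
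\item[iv.] $\theta^\star\in\Theta$, $\theta_j^\star\in\cH(\alpha,L)$, and
\[
L^{-1}|t-\theta_j^\star(z)|^\gamma\le R_j(t\mid z)-R_j(\theta_j^\star(z)\mid z)\le L|t-\theta_j^\star(z)|^\gamma .
\]
\end{enumerate}
\end{assump}

The values $\beta=0$ and $s=0$ impose no smoothness in $z$. The regular case, in which adjacent densities cross with different slopes, is $\gamma=2$. Parts iii and iv imply $|\theta_j^\star(z)-\theta_j^\star(z')|^\gamma\le4L^2|z-z'|^s$. We therefore assume $\alpha\ge s/\gamma$ without loss of generality.

Put $\bar\beta=\min(\beta,1)$ and $A=2\gamma-1+d/\alpha$. The rate is $\eps_n=n^{-\rho}$, where
\begin{equation}\label{eq:rho}
\rho=\min\Bigl\{\frac1A,\ \max(\rho_1,\rho_2)\Bigr\},\qquad
\rho_1=\frac{\beta+\bar\beta}{\bar\beta A+(\gamma-1)d},\qquad
\rho_2=\frac{\beta+\bar\beta+2s}{(\bar\beta+s)A+\gamma d}.
\end{equation}

\begin{assump}\label{as:prior}
There is $C_\Pi$ such that $\Pi(\|\theta-\theta^\star\|_\gamma\le\eps)\ge\exp(-C_\Pi\eps^{-d/\alpha})$ for all $\eps\in(0,1]$ and all $\theta^\star\in\Theta$ with components in $\cH(\alpha,L)$.
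\end{assump}

One prior satisfies this for every $\alpha$ and $L$. Draw positive integers $(i,i',L')$ with probability proportional to $(ii'L')^{-2}$. Draw each component uniformly from a smallest $2^{-i}$-net of $\cH(i'/i,L')$ in the supremum norm, then truncate and sort. An $\eps$-net of $\cH(a,L')$ needs log-cardinality $O(\eps^{-d/a})$, uniformly for $a$ in compact subsets of $(0,\infty)$ \citep{kt}. Taking $2^{-i}$ of order $\eps$ and $i'=\lfloor\alpha i\rfloor$ verifies the assumption. It remains true if this prior is mixed, with any fixed positive weight, into an informative one.

Let $u_0=\min\{1/2,1/(2LC_0)\}$, and let $u_n$ be the largest caliper not exceeding $u_0(n\eps_n^A)^{-1/d}$.

\begin{theorem}\label{thm:upper}
Let $\beta+s>0$ and $\beta\le B$, and let Assumption~\ref{as:prior} hold. Take $u=u_n$ and $\eps_n^{\gamma-1}/2\le\omega\le\eps_n^{\gamma-1}$, and use the shared version if and only if $h\le\eps_n$. There is a constant $M$ such that, for all large $n$,
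\[
\sup_{P\in\cP}E\,\Pi_n\bigl(\|\theta-\theta^\star\|_\gamma>M\eps_n\bigr)\le\exp(-\eps_n^{-d/\alpha}).
\]
\end{theorem}

In particular, the posterior mean is a set of ordered curves with risk $O(\eps_n)$. Suppose the prior mass within $\eps_n$ of $\theta^\star$ is only $\exp(-C\eps_n^{-d/\alpha}\log n)$, as for a b-spline expansion of suitable order and dimension with normal coefficients. Then the same proof gives the rate $\eps_n(\log n)^{1/\gamma}$; see \eqref{eq:final}.

\subsection{Optimality}

For $1\le q\le\gamma$ let $\mathcal R_n=\inf_{\tilde\theta}\sup_{P\in\cP}E\|\tilde\theta-\theta^\star\|_q$, where the infimum is over all estimators.

\begin{theorem}\label{thm:lower}
Let $L$ exceed a constant depending only on $(\alpha,\beta,s,\gamma,d,k)$. Then
\[
\mathcal R_n=n^{-\rho+o(1)}.
\]
If $\beta\le1$ or $\rho=1/A$, then $\mathcal R_n$ is bounded above and below by constant multiples of $n^{-\rho}$. In particular, $\mathcal R_n$ is bounded away from zero when $\beta=s=0$.
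\end{theorem}

The proof shows that $n^{-1/A}$ is a lower bound even when $g$ and the $p_j$ are known constants. By \eqref{eq:rho}, unknown prevalence leaves this rate intact if and only if
\begin{equation}\label{eq:elbow}
\beta\ge\frac{(\gamma-1)d}{A}\qquad\text{or}\qquad\beta+s\ge\frac{\gamma d}{A}.
\end{equation}

The form of $\rho$ has a short explanation. There are about $nu^d$ matched pairs, and precision $\eps$ requires $nu^d\eps^A\ge1$. Moving the cutoff by $\eps$ raises the risk by about $\eps^\gamma$. It changes the bias of a pair by about
\[
\ell^\beta u^{\bar\beta}\cdot\min(\eps,h^s).
\]
The first factor is the uncorrected difference in prevalence. The second is the difference between the two patients' chances of falling in a strip of width $\eps$. That difference is of order $\eps$ at most, even with no smoothness at all. The two arguments of the minimum give $\rho_1$ and $\rho_2$.

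\subsection{Adaptation}

\begin{theorem}\label{thm:adapt}
Let $\beta+s>0$ and $\beta\le B$, and let Assumption~\ref{as:prior} hold. There is a constant $M'$ such that, for all large $n$, the posterior of Section~\ref{S:tuning} satisfies
\[
\sup_{P\in\cP}E\,\hat\Pi_n\bigl(\|\theta-\theta^\star\|_1>M'\eps_n\bigr)\le2/n .
\]
\end{theorem}

With the prior described above, $\hat\Pi_n$ uses none of $\alpha,\beta,s,\gamma$ or $L$. No logarithm is lost because comparing two given curves takes polynomially fewer pairs than estimating a curve. The comparison can therefore use a narrower caliper, at which the bias is negligible.

\section{Examples}

Take $\gamma=2$. Then \eqref{eq:rho} depends on $\beta$ and $s$ only through $\beta_e=\max\{\beta,(\beta+s)/2\}$:
\[
\rho=\min\Bigl\{\frac1A,\ \frac{\beta_e+\min(\beta_e,1)}{A\min(\beta_e,1)+d}\Bigr\},\qquad A=3+\frac d\alpha .
\]
Smoothness of the test distributions is thus of no help until it exceeds that of the prevalence. By contrast, the treatment effect rate in Theorem~1 of \citet{kennedy} depends on its two nuisance exponents through their average.

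\subsection{An age-adjusted cutoff}

Let $d=1$ and $\alpha=2$. With constant prevalence the rate is $n^{-2/7}$. Table~\ref{tbl} shows how little is needed to retain it. For $d=1$ and any $\alpha$ and $\gamma$, the second condition in \eqref{eq:elbow} holds when $s=1$. So if the test distributions are Lipschitz in age, the prevalence needs no smoothness.

\begin{table}[h]
\centering
\begin{tabular}{lccccccc}\toprule
Prevalence, $\beta$ & $0$ & $0$ & $1/4$ & $1/4$ & $1/4$ & $2/7$ & $0$\\
Test distributions, $s$ & $0$ & $1/4$ & $0$ & $1/4$ & $1/2$ & $0$ & $4/7$\\ \midrule
Minimax exponent, $\rho$ & $0$ & $4/23$ & $4/15$ & $4/15$ & $2/7$ & $2/7$ & $2/7$\\ \bottomrule
\end{tabular}
\caption{Minimax exponents for $d=1$, $\alpha=2$ and $\gamma=2$.}\label{tbl}
\end{table}

\subsection{Several covariates}

Let the prevalence be Lipschitz and let $s=0$. Matching with $B=1$ attains $n^{-\alpha/(3\alpha+d)}$ whenever $d\le3+d/\alpha$. For $d=\alpha=3$ the cutoff is learned at rate $n^{-1/4}$. The prevalence itself can only be estimated at rate $n^{-1/5}$, and the test distributions need not be continuous in $z$. When $d>3+d/\alpha$ the minimax rate slows to $n^{-2/(3+d/\alpha+d)}$.

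\section{Discussion}

The covariate-adjusted cutoff can be learned without a model for the data, but smoothness of the cutoff is not enough. Formula \eqref{eq:rho} gives the value of each further assumption. A matched Gibbs posterior attains it adaptively, and it covers the multi-class problem with covariates posed by \citet{syring}.

The results have limits. When $\beta>1$ and \eqref{eq:elbow} fails, we determine the exponent but not possible subpolynomial factors. We allow at most Lipschitz smoothness of the test distributions in the definition of $\cP$, and stronger assumptions may give faster rates. The theorems concern concentration and do not establish coverage of credible sets. The adaptive prior and the thresholds $t_u$ were chosen for the proofs, and we have not studied computation or small-sample performance.

\appendix

\section{Proof of Theorem 4.1}
\subsection{Preliminary results}

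Constants $c,C$, and those implied by $\lesssim$ and $\asymp$, do not depend on $n$, on $u$ or on $P\in\cP$. We first give the sample a Poisson size with mean $n$, leaving the tuning parameters unchanged, and write $\tilde E$ for the expectation. A Poisson variable with mean $n$ equals $n$ with probability at least $1/(e\sqrt n)$, so
\begin{equation}\label{eq:depois}
E\,V\le e\sqrt n\,\tilde E\,V\qquad\text{for every statistic }V\ge0 .
\end{equation}
Put $N=nu^d$ and $\delta=\ell^\beta u^{\bar\beta}$.

To define $C_0$, take points in $(0,1)^d$ at which interpolation by polynomials of degree $<B$ is uniquely solvable. Surround them by small disjoint closed cubes $U_l$. By continuity, any choice of one point from each $U_l$ has Lagrange polynomials $f_l$ with $\sqrt d\sum_l\sup_{[0,1]^d}|\nabla f_l|\le C_0$, for a fixed $C_0\ge1$.

\begin{lem}\label{lem:pairs}
Fix $j$, a block $Q$ and a function $f\ge0$. Under $\tilde E$, the average of $f(Z_i)$ over the matched pairs $(i,i')$ in $Q$ has mean $\asymp N\int_Qf$. The same holds for $f(Z_{i'})$.
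\end{lem}

\begin{proof}
The covariates of $I_j$ form a Poisson process of intensity $\Lambda=ng(p_j+p_{j+1})\asymp n$. By the Mecke formula the mean is
\[
\iint f(z)\,m(z,z')\,\Lambda(z)\Lambda(z')\,dz\,dz'
\]
over $z,z'$ in a common cell of $Q$. Here $m(z,z')\le1$ is the expected weight of the pair $(z,z')$ in the average after these two points are added to the process. With probability $\gtrsim1$, the process has exactly one point in each rescaled $U_l$ and no other point in $Q$. On this event the rescaled Lagrange polynomials give weights $f_l(z)-f_l(z')$ satisfying \eqref{eq:weights}, and the number of pairs is bounded. Hence $m\gtrsim1$. Since $n^2h^d\asymp N$, the first claim follows. The second holds because being matched is a symmetric relation.
\end{proof}

Let $W(\theta)=S_n(\theta)-S_n(\theta^\star)$, and define the nondecreasing function
\[
b(\Delta)=\begin{cases}\delta\Delta&\text{for the separate version},\\ \delta\min(\Delta,h^s)+h^{\gamma\min(\alpha,1)}&\text{for the shared version}.\end{cases}
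\]

\begin{lem}\label{lem:moments}
a) If $u\le u_0$ and $\Delta=\|\theta-\theta^\star\|_\gamma$, then
\[
N\{c\Delta^\gamma-Cb(\Delta)\}\le\tilde E\,W(\theta)\le CN\{\Delta^\gamma+b(\Delta)\}.
\]
b) For any $u$ and $\theta,\theta'\in\Theta$, write $S_n(\theta)-S_n(\theta')=\sum_j\sum_QV_{jQ}$ as a sum over $j$ and blocks. The $V_{jQ}$ are uniformly bounded, they are independent for fixed $j$ under $\tilde E$, and $\sum_{j,Q}\tilde EV_{jQ}^2\lesssim N\|\theta-\theta'\|_1$.
\end{lem}

\begin{proof}
Condition on $I_j$ and the covariates of its members. The pairs $(T_i,X_i)$ are then independent, and $T_i$ has mean $\pi_i=\pi(Z_i)$, where $\pi=p_{j+1}/(p_j+p_{j+1})$. This function lies in $\cH(\beta,C)$ and has values in $[1/L,1-1/L]$. For a matched pair put $\bar\pi=\sum_lc_l\pi_l$. Using
\[
E\,T_i1(X_i\le t)=\pi_i(F_j+R_j)(t\mid Z_i),\qquad E\,1(X_i\le t)=(F_j+\pi_iR_j)(t\mid Z_i),
\]
the conditional mean of \eqref{eq:loss} is
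\begin{equation}\label{eq:identity}
\begin{aligned}
&\pi_i(1-\pi_{i'}-\bar\pi)R_j(t\mid Z_i)+\pi_{i'}(1-\pi_i+\bar\pi)R_j(t'\mid Z_{i'})\\
&\qquad+(\pi_i-\pi_{i'}-\bar\pi)\{F_j(t\mid Z_i)-F_j(t'\mid Z_{i'})\}.
\end{aligned}
\end{equation}
As $|\bar\pi|\le C_0u\le1/(2L)$, the first two coefficients lie in $[1/(2L^2),2]$. If $\beta>0$, then by \eqref{eq:weights} the third is unchanged when we subtract from $\pi$ its Taylor polynomial of degree $\lceil\beta\rceil-1$ at $Z_i$. Therefore
\[
|\pi_i-\pi_{i'}-\bar\pi|\lesssim h^\beta+u\ell^\beta\lesssim\delta .
\]
This bound is trivial if $\beta=0$.

Now subtract from \eqref{eq:identity} its value at $\theta^\star$, and write $\Delta_j=|\theta_j-\theta_j^\star|$. In the separate version the first two terms contribute $\asymp\Delta_j(Z_i)^\gamma+\Delta_j(Z_{i'})^\gamma$. The third contributes at most $C\delta\{\Delta_j(Z_i)+\Delta_j(Z_{i'})\}$ in absolute value.

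In the shared version the first term contributes $\asymp\Delta_j(Z_i)^\gamma$. Since $|\theta_j^\star(Z_i)-\theta_j^\star(Z_{i'})|\lesssim h^{\min(\alpha,1)}$, the second contributes between $-Ch^{\gamma\min(\alpha,1)}$ and $C\{\Delta_j(Z_i)^\gamma+h^{\gamma\min(\alpha,1)}\}$. The third involves a difference of $F_j$ in both arguments. By the two parts of Assumption~\ref{as:model}~iii it is at most $C\delta\min\{\Delta_j(Z_i),h^s\}$ in absolute value. Lemma~\ref{lem:pairs} and summation over $j$ give a).

For b), the loss is bounded. It differs between $\theta$ and $\theta'$ only if $X_i$ or $X_{i'}$ lies between its two thresholds. This has conditional probability $\lesssim|\theta_j-\theta_j'|(Z_i)+|\theta_j-\theta_j'|(Z_{i'})$. Apply Jensen's inequality to the average in each block, and then Lemma~\ref{lem:pairs}. Different blocks are independent under Poisson sampling.
\end{proof}

Put $u_*=(n\eps_n^A)^{-1/d}\le1$, $h_*=n^{-1/d}u_*$ and $\delta_*=n^{-\beta/d}u_*^{\bar\beta}$.

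\begin{lem}\label{lem:balance}
a) If $\rho<1/A$, then $\delta_*\min(\eps_n,h_*^s)=\eps_n^\gamma$.

b) If $\beta+s>0$, there is $c>0$ such that $\delta\min(\eps_n,h^s)\lesssim(u/u_n)^c\eps_n^\gamma$ for all $u\le u_n$.
\end{lem}

\begin{proof}
Comparing powers of $n$ shows that $\delta_*\le\eps_n^{\gamma-1}$ if and only if $\rho\le\rho_1$, and that $\delta_*h_*^s\le\eps_n^\gamma$ if and only if $\rho\le\rho_2$. In each case equality corresponds to equality. This gives a). For b), note that $\rho>0$ and $u_n\asymp u_*$. If $\rho\le\rho_1$, then $\beta>0$ and we take $c=\bar\beta$. Otherwise $\rho\le\rho_2$ and we take $c=\bar\beta+s$.
\end{proof}

\subsection{Proof of Theorem 4.1}

Write $\eps=\eps_n$. We claim that
\begin{equation}\label{eq:bias}
b(\Delta)\lesssim\eps^{\gamma-1}\Delta+\eps^\gamma .
\end{equation}
In the separate version $h^s\ge h>\eps$, so Lemma~\ref{lem:balance} gives $\delta\lesssim\eps^{\gamma-1}$. In the shared version use Lemma~\ref{lem:balance} with $\min(\Delta,h^s)\le(1+\Delta/\eps)\min(\eps,h^s)$. For the remaining term, $h\le\eps$, and $h^\alpha\lesssim n^{-\alpha/d}=o(\eps)$ because $\rho\le1/A<\alpha/d$. This proves \eqref{eq:bias}.

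We continue with an exponential moment argument of the kind used by \citet{zhang}. Apply H\"older's inequality over $j$, Lemma~\ref{lem:moments}~b), and $e^x\le1+x+Cx^2$ for bounded $x$. With $\Delta=\|\theta-\theta^\star\|_\gamma$ this gives
\[
\log\tilde Ee^{\pm\omega W(\theta)}\le\pm\omega\tilde EW(\theta)+C\omega^2N\Delta .
\]
Young's inequality gives $\eps^{\gamma-1}\Delta\le\eta\Delta^\gamma+C_\eta\eps^\gamma$ for any $\eta>0$. Hence Lemma~\ref{lem:moments}~a), \eqref{eq:bias} and $\omega\le\eps^{\gamma-1}$ yield
\[
\log\tilde Ee^{-\omega W(\theta)}\le-N\omega(c\Delta^\gamma-C\eps^\gamma),\qquad
\log\tilde Ee^{\omega W(\theta)}\le CN\omega(\Delta^\gamma+\eps^\gamma).
\]
Also $N\omega\eps^\gamma\asymp\eps^{-d/\alpha}$, because $N\asymp\eps^{-A}$.

Write $\Pi_n(\Delta>M\eps)=N_n/D_n$, where $N_n=\int_{\Delta>M\eps}e^{-\omega W}d\Pi$ and $D_n=\int e^{-\omega W}d\Pi$. Let $G=\{\theta:\Delta\le\eps\}$. By Jensen's inequality, $D_n^{-1}\le\Pi(G)^{-2}\int_Ge^{\omega W}d\Pi$. Since $N_n/D_n\le1$,
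\begin{equation}\label{eq:final}
\tilde E\frac{N_n}{D_n}\le\tilde E\Bigl(\frac{N_n}{D_n}\Bigr)^{1/2}\le\bigl(\tilde EN_n\,\tilde ED_n^{-1}\bigr)^{1/2}
\le\Pi(G)^{-1/2}\exp\{-(cM^\gamma-C)\eps^{-d/\alpha}\}.
\end{equation}
Now use Assumption~\ref{as:prior} and \eqref{eq:depois}, and take $M$ large. The factor $e\sqrt n$ is absorbed because $\eps^{-d/\alpha}$ is a positive power of $n$.\qed

\section{Proof of Theorem 4.2}
\subsection{Preliminary results}

We shift the first cutoff by about $r$ on some of a family of cubes. We hide the shifts by perturbing, on much smaller patches, the covariate density, the prevalence and the test distributions. In this appendix $\ell$ is the diameter of a patch and is a free parameter.

\paragraph{The cutoffs.}
Let $r>0$ be small, $\tau=r^{\gamma-1}$ and $H=1/\lfloor r^{-1/\alpha}\rfloor$. Divide $[0,1]^d$ into cubes of side $H$. Fix a nonzero smooth $\phi_0:\RR^d\to[0,1]$ supported in $[-1/4,1/4]^d$. On the cube with center $z_0$ put $\bar\theta(z)=(r/2)\phi_0((z-z_0)/H)$. Let $\sigma$ range over the $\{0,1\}$-valued functions that are constant on each cube. Then $\sigma\bar\theta\in\cH(\alpha,C)$.

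For $|\theta|\le r/2$ and $x\in[-1,1]$ define
\[
G_\theta(x)=c_0\Bigl(\bigl|x-\theta\min\{1,(2-|x|/r)_+\}\bigr|^\gamma-1\Bigr).
\]
The function inside the absolute value vanishes at $\theta$, has slopes in $[1/2,3/2]$, and equals $x$ for $|x|\ge2r$. Thus $G_\theta(x)-G_\theta(\theta)\asymp|x-\theta|^\gamma$ and $G_\theta(\pm1)=0$. Put $G^{(1)}=G_0$. For $2\le j<k$ put $G^{(j)}=c_0(|l_j|^\gamma-1)$, where $l_j$ linearly interpolates the values $-1,0,1$ at $-1,j/k,1$. Let
\[
F_j^0(x)=\frac{1+x}2+\sum_{i<j}G^{(i)}(x),\qquad \Psi(x,z)=\frac{G_{\bar\theta(z)}(x)-G_0(x)}{\tau},\qquad\psi=\partial_x\Psi .
\]
Differentiation in $x$ and in $\theta$ gives
\begin{equation}\label{eq:psi}
|\psi|\le Cc_01(|x|\le2r),\qquad|\Psi|\lesssim r,\qquad|\Psi(x,z)-\Psi(x,z')|\lesssim rH^{-s}|z-z'|^s .
\end{equation}
These bounds also hold for $\sigma\Psi$, which is obtained by replacing $\bar\theta$ with $\sigma\bar\theta$. Fix $c_0$ so small that $(F_j^0)'+t\psi\in[1/4,3/4]$ for $|t|\le2$. Put $y_j=1(j\ge2)$. For a function $a$ with $|a|\le1$, define distribution functions on $[-1,1]$ by
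\begin{equation}\label{eq:F}
F_j(x\mid z)=F_j^0(x)+\{a(z)+\tau y_j\sigma(z)\}\Psi(x,z).
\end{equation}
Then $R_1(\cdot\mid z)=G_{\sigma(z)\bar\theta(z)}$ and $R_j=G^{(j)}$ for $j\ge2$. So $\theta_1^\star=\sigma\bar\theta$ and Assumption~\ref{as:model}~iv holds for large $L$, whatever $a$ is.

\paragraph{The nuisance functions.}
Let $\BB$ be the closed ball of radius $1/2$ about the origin. Choose a smooth $\phi$, supported in its interior, with $\sum_\iota\phi(z-\iota)^2=1$, the sum being over the lattice $(2\sqrt d)^{-1}\mathbb Z^d$. Suppose that
\begin{equation}\label{eq:scales}
\ell<H/4,\qquad\lambda:=n\ell^d\le1 .
\end{equation}
The \emph{patches} are those balls $\ell(\iota+\BB)$ that meet the support of $\bar\theta$. Each lies in a single cube, and each cube contains $O((H/\ell)^d)$ of them. Color them with $K=K(d)$ colors so that patches of the same color are disjoint.

A patch parameter is a triple $\vartheta=(v,q,a)$ of real functions on $\BB$. Here $v$ is measurable, while $q$ and $a$ are smooth and vanish outside the support of $\phi$. Let $\cK$ be the unit ball of the norm
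\[
\|\vartheta\|=\max\bigl\{2\|v\|_\infty,\ 2\ell^{-\beta}\|q\|_{C^{\lceil\beta\rceil}},\ K\|a\|_\infty,\ r\ell^{-s}[a]_s\bigr\},
\]
where $[a]_s=\sup_{z\ne z'}|a(z)-a(z')|/|z-z'|^s$. Put $w_\vartheta(z,y)=\{1+v(z)\}\{1+yq(z)\}$.

Give each patch a parameter in $\cK$, transported to the patch and extended by zero. Let $w$ be the product of the functions $w_\vartheta$ over patches. Let $a$ in \eqref{eq:F} be the sum of their functions $a$, and let $f_j(x\mid z)$ be the density of \eqref{eq:F}. Consider a Poisson process of points $(x,j,z)$ with intensity
\begin{equation}\label{eq:intensity}
4^Kn\,w(z,y_j)f_j(x\mid z).
\end{equation}
We have $4^{-K}\le w\le(9/4)^K$, so the total mass is at least $2n$.

Normalizing \eqref{eq:intensity} gives a member of $\cP$ when $L$ is large. Indeed, $g$ and the $p_j$ are bounded above and below. Each $p_j$ is a fixed smooth function of the product of the factors $1+q$. Hence the derivatives of $p_j-1/k$ of order $i=0,\dots,\lceil\beta\rceil$ are $O(\ell^{\beta-i})$. Treating $|z-z'|\le\ell$ and $|z-z'|>\ell$ separately gives $p_j\in\cH(\beta,C)$. The summed function $a$ satisfies $|a|\le1$, $[a]_s\lesssim1/r$ and $\|a\|_\infty\lesssim\ell^s/r$. By \eqref{eq:psi}, the $s$-H\"older constant of $F_j(x\mid\cdot)$ is
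\[
\lesssim1+(\ell/H)^s+r^\gamma H^{-s}\lesssim1,
\]
where we used $s\le\alpha\gamma$.

\paragraph{Comparison on one patch.}
Let $\mu_0,\mu_1$ be discrete probability measures on $\cK$. Given $\sigma$, draw the patch parameters independently, from $\mu_0$ where $\sigma=0$ and from $\mu_1$ where $\sigma=1$. Let $\mathsf P_\sigma$ be the resulting mixture of Poisson processes.

Assign to each patch a \emph{state} in $\{0,1\}$, initially the value of $\sigma$ on it. On the support of $\bar\theta$, the function $\sigma$ equals the sum over patches of the state times the transported $\phi^2$. Substituting this sum in \eqref{eq:F} defines the process for any assignment of states, a patch in state $\varsigma$ having prior $\mu_\varsigma$.

Fix one patch, and fix the states and parameters of all the others. Use coordinates $\xi=(x,j,z)$ with $z\in\BB$, and write $y=y_j$. Let $\nu$ be $c\lambda$ times the product of Lebesgue and counting measures, for a small constant $c$. In state $\varsigma$, the intensity on the patch with respect to $\nu$ is
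\[
e_\varsigma(\xi;\vartheta)=w_\vartheta(z,y)\bigl[V_0(\xi)+V_1(\xi)\{a(z)+\varsigma\tau y\phi(z)^2\}\bigr]\in[1,C].
\]
The functions $V_0,V_1$ do not depend on $(\varsigma,\vartheta)$, and $|V_0|\le C$ and $|V_1|\le C1(|x|\le2r)$. Define
\[
\Gamma_m(\xi_1,\dots,\xi_m)=\int\prod_{i=1}^me_1(\xi_i;\vartheta)\,\mu_1(d\vartheta)-\int\prod_{i=1}^me_0(\xi_i;\vartheta)\,\mu_0(d\vartheta),
\]
and let $\|\Gamma_m\|$ be its norm in $L^2(\nu^m)$.

\begin{lem}\label{lem:assouad}
There is $c>0$ with the following property. If \eqref{eq:scales} holds and, for all such $V_0,V_1$,
\begin{equation}\label{eq:criterion}
(H/\ell)^d\sum_{m\ge1}\frac{2^m}{m!}\|\Gamma_m\|^2\le c,
\end{equation}
then $\mathcal R_n\ge cr-2e^{-cn}$.
\end{lem}

\begin{proof}
The Poisson process with intensity $e\,d\nu$ has likelihood ratio $\mathsf L_e=\exp\{-\int(e-1)d\nu\}\prod_ie(\xi_i)$ with respect to the process with intensity $\nu$. The total mass $|\nu|$ is bounded and $1\le e\le C$, so $\mathsf L_e\gtrsim1$. Under the reference process, $\mathsf L_e\mathsf L_{e'}$ has mean $\exp\int(e-1)(e'-1)d\nu$. Let $\bar{\mathsf L}_0,\bar{\mathsf L}_1$ be the two mixed likelihood ratios on the patch. Expanding the exponential, their squared Hellinger distance is
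\[
\lesssim E(\bar{\mathsf L}_1-\bar{\mathsf L}_0)^2=\sum_m\frac{\|\tilde\Gamma_m\|^2}{m!},
\]
where $\tilde\Gamma_m$ is defined as $\Gamma_m$ with $e_\varsigma-1$ in place of $e_\varsigma$. Expanding the products gives $\|\tilde\Gamma_m\|^2\le2^m\sum_{i=1}^m\binom mi|\nu|^{m-i}\|\Gamma_i\|^2$. The last display is therefore at most $\exp(2|\nu|)\sum_i2^i\|\Gamma_i\|^2/i!$.

Suppose $\sigma,\sigma'$ differ on one cube. Pass from one to the other in $K$ steps, changing the states of the patches of one color in that cube at each step. At each step, condition on the parameters of all other patches. The changed patches are disjoint, so the process is then independent across them and their complement. Squared Hellinger distance is subadditive over products and jointly convex. By the triangle inequality and \eqref{eq:criterion} with $c$ small, the total variation distance between $\mathsf P_\sigma$ and $\mathsf P_{\sigma'}$ is at most $1/2$.

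On each of the $H^{-d}$ cubes, the two possible first cutoffs are at $L^1$ distance $\asymp rH^d$. Average over uniform $\sigma$ and apply the two-point bound on each cube, as in Assouad's lemma. Every estimator based on the Poisson process then has Bayes risk $\gtrsim r$ in $\|\cdot\|_1$. With probability at least $1-e^{-cn}$ the process has at least $n$ points, and $n$ of them chosen at random form an independent sample from a member of $\cP$. Estimators may be truncated so that the loss is at most $2$. The lemma follows.
\end{proof}

We give two choices of $(\mu_0,\mu_1)$. The first matches the intensities of single patients.

\begin{lem}\label{lem:simple}
If $\tau\le c\ell^\beta\min(1,\ell^s/r)$ for a small constant $c$, there are $\mu_0,\mu_1$ with $\Gamma_1=0$ and $\|\Gamma_m\|^2\le(C\lambda)^m\tau^2r$ for all $m$.
\end{lem}

\begin{proof}
Take $\vartheta=(0,q_0\eta_1\phi,a_0\eta_2\phi)$ with signs $\eta_1,\eta_2$. Here $q_0\asymp\ell^\beta$ and $a_0\asymp\min(1,\ell^s/r)$ are small enough that $\vartheta\in\cK$. Then $\varrho=\tau/(q_0a_0)\le1$. Give $(\eta_1,\eta_2)$ probability $1/4$ under $\mu_1$ and $(1+\varrho\eta_1\eta_2)/4$ under $\mu_0$. Both integrals in $\Gamma_1$ equal $V_0+V_1\tau y\phi^2$.

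For general $m$, replacing $e_1$ by $e_0$ changes the product by at most $C^m\tau\sum_i1(|x_i|\le2r)$. Replacing $\mu_1$ by $\mu_0$ then changes its mean by
\[
\frac\varrho4\int_{[-1,1]^2}\partial_{\eta_1}\partial_{\eta_2}\prod_ie_0(\xi_i;\vartheta)\,d\eta_1d\eta_2 .
\]
This obeys the same bound, because the two derivatives produce the factors $q_0$ and $a_0V_1$. Squaring and integrating completes the proof.
\end{proof}

The second choice also matches groups of patients, unless they are unusually close together. Constants may now depend on a fixed integer $M\ge2$.

\begin{lem}\label{lem:matching}
Let $u=2^{-J}$ with $J\ge1$. If
\begin{equation}\label{eq:budget}
\tau\le cJ^{-M}\ell^\beta u\min\{1,(\ell u)^s/r\}
\end{equation}
for a small constant $c$, there are $\mu_0,\mu_1$, not depending on $V_0,V_1$, with $\Gamma_1=0$ and $\|\Gamma_m\|^2\lesssim\lambda^m\tau^2rJ^Mu^d$ for $2\le m\le M$.
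\end{lem}

\begin{proof}
\emph{Step 1: operations that signed mixtures can perform.}
A \emph{configuration} is a list $(z_i,y_i)_{i\le m}$ in $\BB\times\{0,1\}$ with $0\le m\le M$. For a polynomial $\mathsf p$ of degree at most one in each of $m$ variables, put
\[
\Phi_{\mathsf p}(\vartheta)=\mathsf p\bigl(a(z_1),\dots,a(z_m)\bigr)\prod_iw_\vartheta(z_i,y_i).
\]
Let $\mathcal A$ be a linear operator on these polynomials, allowed to depend on the configuration. Say that $\mathcal A$ has \emph{cost at most} $\kappa$ if, for each $\vartheta\in\cK$, there is a countably supported complex measure $\mathsf K(\vartheta,\cdot)$ on $\cK$ of total variation at most $\kappa$ with
\[
\int\Phi_{\mathsf p}(\vartheta')\,\mathsf K(\vartheta,d\vartheta')=\Phi_{\mathcal A\mathsf p}(\vartheta)
\]
for all configurations and all $\mathsf p$. By adding and composing kernels, cost bounds add under absolutely convergent sums and multiply under composition. For a real operator we may replace $\mathsf K$ by its real part.

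For $\vartheta\in\cK$ and a nonzero direction $\vartheta'$, the map $(t_1,t_2)\mapsto\Phi_{\mathsf p}(t_1\vartheta+t_2\vartheta'/\|\vartheta'\|)$ is a polynomial of degree at most $3M$. Its $t_2$-derivative at $(1,0)$ is a fixed linear combination of its values on a fixed grid in $[-1/2,1/2]^2$, where the argument lies in $\cK$. Thus the derivative of $\Phi_{\mathsf p}$ at $\vartheta$ in direction $\vartheta'$ is its integral against a finitely supported measure on $\cK$ of total variation $\lesssim\|\vartheta'\|$. This measure does not depend on $\mathsf p$ or the configuration.

Take the directions $((1+v)b,0,0)$, $(0,(1+q)b,0)$ and $(0,0,b)$, and note that $y(1+q)=y(1+yq)$. With $\partial_i$ the derivative in the $i$th variable of $\mathsf p$, we obtain
\begin{align}
\textstyle\sum_ib(z_i)&\quad\text{has cost }\lesssim\|b\|_\infty,\label{eq:op1}\\
\textstyle\sum_iy_ib(z_i)&\quad\text{has cost }\lesssim\ell^{-\beta}\|b\|_{C^{\lceil\beta\rceil}},\label{eq:op2}\\
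\textstyle\sum_ib(z_i)\partial_i&\quad\text{has cost }\lesssim\|b\|_\infty+r\ell^{-s}[b]_s .\label{eq:op3}
\end{align}
The first two act by multiplication. In the last two, $b$ must be smooth and vanish outside the support of $\phi$. Complex $b$ is allowed by linearity. By \eqref{eq:op1} with $b=1$, any fixed polynomial in $m$ has bounded cost. So does the indicator of a given value of $m\le M$, and we may treat each $m$ separately.

\emph{Step 2: an approximate shift of the cutoff.}
Choose a smooth $\zeta\ge0$ supported in $1/2\le|z|\le2$ with $\sum_{t\ge0}\zeta(2^tz)=1$ for $0<|z|\le1$. Define
\[
\chi_i=\sum_{(t_l)}\ \prod_{l\ne i}\zeta\bigl(2^{t_l}(z_i-z_l)\bigr)\in[0,1],
\]
where the sum is over nonnegative integers $(t_l)_{l\ne i}$ with $\sum_lt_l\le J$. For $m=1$ we have $\chi_1=1$. For $m\ge2$, the omitted terms give, for each $z_i$,
\begin{equation}\label{eq:defect}
\int(1-\chi_i)\prod_{l\ne i}dz_l\lesssim\sum_{\sum t_l>J}2^{-d\sum t_l}\lesssim J^Mu^d .
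\end{equation}
We claim that $\cD=\sum_i\chi_iy_i\phi(z_i)^2\partial_i$ has cost
\begin{equation}\label{eq:cost}
\lesssim J^M\ell^{-\beta}u^{-1}\{1+r(\ell u)^{-s}\}.
\end{equation}

Put $\kappa_t(z)=\zeta(2^tz)z/|z|^2=2^t\kappa_0(2^tz)$. Then
\begin{equation}\label{eq:lagrange}
\chi_iy_i\phi(z_i)=\sum_{i'=1}^my_{i'}\phi(z_{i'})\sum_{(t_l)}\ \prod_{l\ne i}\bigl\langle z_{i'}-z_l,\ \kappa_{t_l}(z_i-z_l)\bigr\rangle,
\end{equation}
because for $i'\ne i$ the factor with $l=i'$ vanishes. Expand $\kappa_t$ in a Fourier series on $[-\pi,\pi]^d$. Its coefficient at $f\in\mathbb Z^d$ is $c_t(f)=(2\pi)^{-d}2^{t(1-d)}\hat\kappa_0(2^{-t}f)$. As $\hat\kappa_0$ decays rapidly,
\begin{equation}\label{eq:fourier}
\sum_f|c_t(f)|\lesssim2^t,\qquad\sum_f|c_t(f)|(1+|f|)^s\lesssim2^{t(1+s)} .
\end{equation}

Insert \eqref{eq:lagrange} into $\cD$. The coefficient of $\partial_i$ is symmetric in the other points. So the sum over $i$ equals $1/(m-1)!$ times a sum over all orderings $(i_1,\dots,i_m)$, with $i=i_1$. Expand the Fourier series and the inner products. For each choice of scales $t_2,\dots,t_m$ and frequencies $f_2,\dots,f_m$, we get boundedly many terms of the form
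\begin{equation}\label{eq:term}
\Bigl\{\sum_{i'}y_{i'}b_0(z_{i'})\Bigr\}\sum_{i_1,\dots,i_m\ \rm distinct}b_1(z_{i_1})\cdots b_m(z_{i_m})\,\partial_{i_1},
\end{equation}
with coefficients bounded by $\prod_l|c_{t_l}(f_l)|$. Here $b_0$ is $\phi$ times a monomial of degree less than $m$, and $b_1(z)=\phi(z)\exp({\rm i}\langle\sum_lf_l,z\rangle)$. For $l\ge2$, $b_l(z)$ is $\exp(-{\rm i}\langle f_l,z\rangle)$ times either $1$ or a coordinate of $z$.

By \eqref{eq:op2}, the first factor of \eqref{eq:term} has cost $\lesssim\ell^{-\beta}$. By inclusion--exclusion over the partitions $\{S_1,\dots,S_p\}$ of $\{1,\dots,m\}$, labeled so that $1\in S_1$, the second factor is a fixed linear combination of the operators
\[
\Bigl\{\sum_ib_{S_1}(z_i)\partial_i\Bigr\}\prod_{p'=2}^p\Bigl\{\sum_ib_{S_{p'}}(z_i)\Bigr\},\qquad b_S=\prod_{l\in S}b_l .
\]
All the $b_S$ are bounded, and $[b_{S_1}]_s\lesssim\prod_l(1+|f_l|)^s$. By \eqref{eq:op1} and \eqref{eq:op3}, this factor has cost $\lesssim1+r\ell^{-s}\prod_l(1+|f_l|)^s$. Sum over frequencies using \eqref{eq:fourier}, and then over the $O(J^M)$ choices of scales, each having $2^{\sum t_l}\le1/u$. This proves \eqref{eq:cost}.

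\emph{Step 3: from signed kernels to priors.}
By \eqref{eq:budget} and \eqref{eq:cost}, $\tau\cD$ has cost at most $1/2$. Hence $\exp(\tau\cD)-I$ is given by a real kernel $\mathsf K$ of total variation at most $e^{1/2}-1<1$. Let $\mu$ be the point mass at $0\in\cK$, and set
\[
\mu_1\propto\sum_{i\ge0}\mu|\mathsf K|^i,\qquad\mu_0=\mu_1+\mu_1\mathsf K,
\]
with $\mu_1$ normalized to mass one. Since $\mu_1|\mathsf K|\le\mu_1$, we have $\mu_0\ge0$. The empty configuration shows that $\mathsf K(\vartheta,\cK)=0$, so $\mu_0$ also has mass one. By construction,
\[
\int\Phi_{\mathsf p}\,d\mu_0=\int\Phi_{\exp(\tau\cD)\mathsf p}\,d\mu_1 .
\]
The operator $\exp(\tau\cD)$ translates the $i$th variable by $\tau\chi_iy_i\phi(z_i)^2$. Take $\mathsf p(a_1,\dots,a_m)=\prod_i\{V_0(\xi_i)+V_1(\xi_i)a_i\}$. The two terms of $\Gamma_m$ are now integrals against $\mu_1$ that differ only in the factors $\chi_i$. Therefore
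\[
|\Gamma_m|\lesssim\tau\sum_i(1-\chi_i)1(|x_i|\le2r),\qquad m\le M,
\]
and \eqref{eq:defect} gives the result.
\end{proof}

\subsection{Proof of Theorem 4.2}

The bound $\mathcal R_n\lesssim\eps_n$ is trivial if $\beta=s=0$. Otherwise it follows from Theorem~\ref{thm:upper}, with $B\ge\beta$, applied to the posterior mean. For the lower bound there are three cases.

\emph{Case 1: $\rho=1/A$.} Set all patch parameters to zero, so that $g=1$ and $p_j=1/k$. By \eqref{eq:psi}, changing $\sigma$ on one cube changes the law of the Poisson process by squared Hellinger distance $\lesssim nH^d\tau^2r\asymp nr^A$. Take $r=c_1n^{-1/A}$ with $c_1$ small. The last paragraph of the proof of Lemma~\ref{lem:assouad} gives $\mathcal R_n\gtrsim n^{-1/A}$.

In the other two cases we will have $r\gtrsim n^{-1/A}$ and $\ell\le n^{-1/d}$. Since $A\alpha>d$, condition \eqref{eq:scales} then holds for large $n$.

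\emph{Case 2: $\rho<1/A$ and $\beta\le1$.} Take $\ell=h_*$ and $r=c_1\eps_n$, so that $\ell^\beta=\delta_*$. By Lemma~\ref{lem:balance}~a),
\[
\ell^\beta\min(1,\ell^s/r)\ge\eps_n^{\gamma-1}=c_1^{1-\gamma}\tau .
\]
Lemma~\ref{lem:simple} therefore applies for small $c_1$. The left side of \eqref{eq:criterion} is
\[
\lesssim(H/\ell)^d\lambda^2\tau^2r\asymp n^2h_*^dr^A=c_1^A .
\]
For small $c_1$, Lemma~\ref{lem:assouad} gives $\mathcal R_n\gtrsim\eps_n$. This includes $\beta=s=0$, where $\eps_n=1$.

\emph{Case 3: $\rho<1/A$ and $\beta>1$.} Fix $0<\eta<1/A-\rho$. Choose $\eta'>0$ with $\eta'(\beta+s)/d<\eta(\gamma-1)$, and an integer $M\ge2$ with $M\eta'>1$. Take
\[
r=\eps_nn^{-\eta},\qquad\ell=n^{-(1+\eta')/d},\qquad u=2^{-J}\in(u_*/2,u_*].
\]
Then $\lambda=n^{-\eta'}$, and $1\le J\lesssim\log n$ for large $n$. By Lemma~\ref{lem:balance}~a), the right side of \eqref{eq:budget} is $\gtrsim J^{-M}n^{-\eta'(\beta+s)/d}\eps_n^{\gamma-1}$. This is of larger order than $\tau=n^{-\eta(\gamma-1)}\eps_n^{\gamma-1}$. Use Lemma~\ref{lem:matching} for $m\le M$, and the trivial bound $\|\Gamma_m\|^2\le(C\lambda)^m$ for $m>M$. Since $nu^dr^A\le1$, the left side of \eqref{eq:criterion} is
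\[
\lesssim\frac{nH^d}{\lambda}\bigl(\lambda^2\tau^2rJ^Mu^d+\lambda^{M+1}\bigr)\lesssim\lambda J^M+n\lambda^M\to0 .
\]
Hence $\mathcal R_n\gtrsim n^{-\rho-\eta}$ for every small $\eta>0$.\qed

\section{Proof of Theorem 4.3}

Write $\eps=\eps_n$, and let $M\ge1$ be as in Theorem~\ref{thm:upper}. Let $u_1$ be the largest caliper not exceeding $u_n\eps^{1/(2\alpha)}$. Then
\begin{equation}\label{eq:slack}
nu_1^d\eps^{2\gamma-1}\asymp\eps^{-d/(2\alpha)},
\end{equation}
which is a positive power of $n$. In particular $u_1,u_n\in\cU$ for large $n$. As $0<\rho(\gamma-1)<1$, the grid also contains a learning rate allowed by Theorem~\ref{thm:upper}. So one of the posteriors in step 1, say $\Pi^\circ$, satisfies that theorem. Let $\theta^\circ$ be its draw. Outside an event of probability $o(1/n)$,
\begin{equation}\label{eq:good}
\|\theta^\circ-\theta^\star\|_\gamma\le M\eps,\qquad\Pi^\circ(\|\theta-\theta^\star\|_\gamma\le M\eps)\ge1-1/n .
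\end{equation}

Condition on the first half of the sample and on the draws. By Lemma~\ref{lem:moments}~b) and Bernstein's inequality for each $j$, the event $|G_u-\tilde EG_u|>t_u$ has probability at most $2k\exp\{-c(\log n)^2\}$ under Poisson sampling. There are $O((\log n)^5)$ choices of two draws and a caliper. By \eqref{eq:depois}, outside a further event of probability $o(1/n)$,
\begin{equation}\label{eq:dev}
|G_u-\tilde EG_u|\le t_u\qquad\text{for all of these choices}.
\end{equation}
We work on \eqref{eq:good} and \eqref{eq:dev}.

Let $K\ge2$ be a large constant. We show that $\theta^\circ$ beats every draw $\theta'$ with $D=\|\theta'-\theta^\circ\|_1>KM\eps$. Put $\Delta=\|\theta'-\theta^\star\|_\gamma$, so that $\Delta\ge D/2\ge KM\eps/2$. For $u\le u_1$, Lemma~\ref{lem:balance}~b) gives
\[
\delta\min(\eps,h^s)\lesssim n^{-c}\eps^\gamma .
\]
If the comparison uses the separate version, then $h^s\ge h>\eps/\log n$, so $\delta\lesssim n^{-c}\eps^{\gamma-1}\log n$. If it uses the shared version, then
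\[
\delta\min(\Delta,h^s)\lesssim n^{-c}\eps^{\gamma-1}\Delta,\qquad h\le2\Delta/\log n,\qquad h^\alpha=o(\eps).
\]
In both cases $b(\Delta)=o(\Delta^\gamma)$, uniformly in $\theta'$ and $u\le u_1$. Apply Lemma~\ref{lem:moments}~a) to $\theta'$ and to $\theta^\circ$. Since $b$ is nondecreasing, for large $K$ and $n$,
\[
\tilde EG_u\ge nu^d\{c\Delta^\gamma-C(M\eps)^\gamma-Cb(\Delta)\}\gtrsim nu^d\Delta^\gamma\qquad\text{for all }u\le u_1 .
\]
By \eqref{eq:dev}, every decisive $u\le u_1$ therefore has $G_u>0$. Moreover, $\eps\le\Delta\le2$, $D\le2\Delta$ and \eqref{eq:slack} give
\[
\frac{t_{u_1}}{nu_1^d\Delta^\gamma}\lesssim\frac{\log n}{(nu_1^d\Delta^{2\gamma-1})^{1/2}}+\frac{(\log n)^2}{nu_1^d\Delta^{2\gamma-1}}\to0 .
\]
So $u_1$ is decisive, and $\theta^\circ$ beats $\theta'$.

Two draws cannot beat each other. Hence $\theta^\circ$ has score at most $KM\eps$, while any draw farther than $KM\eps$ from $\theta^\circ$ has a larger score. It follows that $\|\hat\theta-\theta^\star\|_1\le(K+1)M\eps$. By \eqref{eq:good}, the ball of radius $(K+2)M\eps$ about $\hat\theta$ has $\Pi^\circ$-mass at least $1-1/n$. By step 4 the same is true for $\hat\Pi_n$. The theorem follows with $M'=(2K+3)M$.\qed

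\end{document}
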